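# When does adaptive quadrature find the posterior? A sharp criterion for untempered polynomial proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive quadrature for Bayesian prediction alternates between constructing a positive rule for an approximate posterior and improving that approximation with the model values at the nodes. This article analyzes the high-order version of this loop, in which a least-squares polynomial of degree $n_i$ replaces the model in the likelihood, without tempering or exploration steps. The domain is a convex body, the prior is bounded above and below, and the likelihood is positive, locally Lipschitz and vanishes for large model output. The model admits polynomial approximation with error $O(e^{-L(n)})$, where $L$ grows regularly and $\liminf L(n)/\log n>1$. The iteration is shown to converge always, but possibly to the posterior conditioned on a subset. If $\sum_i (L(n_i)/n_i)^2=\infty$, the limit is the true posterior, for every start and every choice of rules. If the series converges and each degree is at most polynomial in its predecessor, there is a univariate problem with Gaussian noise on which every choice of rules misses almost all posterior mass. In particular, analytic models never need tempering, whereas doubling the degree fails for some infinitely differentiable models.

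## 1 Introduction

A Bayesian prediction is an integral with respect to a posterior, and each evaluation of the posterior density requires a run of a computational model. If these runs are expensive, one would like to place them where the posterior has its mass. That region is only known through the runs already performed. An adaptive method may therefore keep confirming its own mistakes and never visit a region that it has wrongly discarded.

A standard way to avoid this is to construct a surrogate that is accurate with respect to the prior [4]. Methods that adapt to the posterior commonly add a safeguard, such as tempering [5, 7], continual refinement of local approximations [6], or a term that rewards distance from earlier nodes [8]. See [9] for a recent review. For polynomial surrogates, Li and Marzouk [5] prove convergence of each step of their method for a fixed biasing distribution.

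Van den Bos, Sanderse and Bierbooms [1] proposed a loop without such a safeguard. A positive quadrature rule is constructed for the current approximate posterior, the model is evaluated at its nodes, and the approximation is updated. Exploration is left to polynomial exactness. The only free choice is the growth of the exactness, which they take to be linear or exponential on heuristic grounds. Their update is nearest neighbor interpolation, and they ask for a replacement that exploits smoothness and still yields a distribution.

The natural candidate is to insert a polynomial fit of the model into the likelihood. However, a polynomial can be enormous just outside the region where it was fitted, and the approximate posterior is then negligible there. In related work on Leja interpolation, the same authors and van Bussel [2] therefore add a multiple of the prior to the weight. They observe that omitting it can harm convergence, with globally analytic models as a possible exception.

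The goal of this article is to determine when the quadrature loop with polynomial updates needs no safeguard. If $n_i$ is the degree at iteration $i$ and $e^{-L(n)}$ is the approximation rate of the model, the condition is

$$\sum_{i=1}^\infty \left(\frac{L(n_i)}{n_i}\right)^2=\infty. \tag{1}$$

Under the assumptions of Section 2, it is sufficient in every dimension and for every choice of rules. It is also necessary for convergence on the whole class of models with this rate, provided that each degree is at most polynomial in its predecessor. Analyticity thus suffices, but it is not required. Moreover, the two growth laws of [1] behave differently. Linear growth succeeds in dimension $d\ge2$ for all $C^r$ models with $r>1$, and exponential growth fails for some $C^\infty$ models.

Condition (1) resembles Hajek's criterion for simulated annealing [10], but the mechanism here is deterministic. The region where the surrogate is accurate hardly shrinks in one iteration, and polynomial continuation enlarges it by an amount of order $(L(n_i)/n_i)^2$. The enlargement follows from the dilation inequalities of [11–13]. The counterexample uses classical techniques for orthogonal polynomials and Markov functions [15, 18] to show that the region need not grow any faster. To the best of my knowledge, neither direction of the criterion was known.

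Section 2 introduces the setting. Section 3 describes the iteration and states the main results. Convergence, sampling error and cost are treated in Section 4, and the counterexample is constructed in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Bayesian prediction

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\lambda$ be the uniform probability measure on $\Omega$. Integrals and densities refer to $\lambda$. The following is assumed throughout.

- The prior density $q$ is bounded above and below by positive constants.
- The model $u:\Omega\to\mathbb R^s$ is continuous.
- The likelihood is $G(u(x))$, where $G:\mathbb R^s\to(0,\infty)$ is locally Lipschitz and tends to zero at infinity.

Additive Gaussian, Laplace and Student noise are covered. The posterior is the probability density $\rho\propto G(u)\,q$, and a prediction is an integral $\int f\rho$ of a continuous function $f$.

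### 2.2 Quadrature rules and approximation rates

Let $\mathbb P_n$ denote the polynomials of total degree at most $n$. Let $E_n(u)$ be the error of best uniform approximation of $u$ from $\mathbb P_n^s$, with the Euclidean norm on $\mathbb R^s$.

A *rule of degree $m$* for a density $\sigma$ is a functional $\mathcal Af=\sum_k w_kf(x_k)$, with $x_k\in\Omega$ and $w_k\ge0$, such that $\mathcal Ap=\int p\sigma$ for all $p\in\mathbb P_m$. By Tchakaloff's theorem there is such a rule with at most $\dim\mathbb P_m$ nodes. Positivity gives

$$\Big|\mathcal Af-\int f\sigma\Big|\le 2E_m(f). \tag{2}$$

A *rate* is a nondecreasing function $L:\mathbb N\to(0,\infty)$ such that $L(n)/n$ is nonincreasing and

$$\alpha(L):=\liminf_{n\to\infty}\frac{L(n)}{\log n}>1.$$

The class $\mathcal U_L$ consists of the models with $E_n(u)=O(e^{-L(n)})$. By the classical approximation theorems, models that are $C^r$ near $\Omega$ with $r>1$ have rate $r\log(n+1)$. Models that are analytic near $\Omega$ have rate $cn$ for some $c>0$.

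### 2.3 Sublevel sets of polynomials

Let $T_n$ be the Chebyshev polynomial and put $\psi(a)=1-(1-a)^{1/d}$. The next lemma restates a known dilation inequality.

**Lemma 1.** *Let $g\in\mathbb P_n^s$, $c>0$ and $R>1$. Put $b=\lambda(|g|<c)$, $a=\lambda(|g|<Rc)$ and $\gamma=(\log R)^2/(4n^2)$. If $\gamma\le1$, then*

$$a\ge b+\gamma b(1-b), \tag{3}$$

$$\psi(a)\ge\min\{1,(1+\gamma)\psi(b)\}. \tag{4}$$

*Proof.* Write $R=T_n(\tau)$ with $\tau>1$. The measure $\lambda$ is both log-concave and $1/d$-concave. For such a measure, [12, Corollary 4] states that $1-a\le(1-b)^{(\tau+1)/2}$ and that, if $a<1$,

$$(1-b)^{1/d}\ge\frac{2}{\tau+1}(1-a)^{1/d}+\frac{\tau-1}{\tau+1}.$$

Since $\tau\ge\cosh(n^{-1}\log R)$, we have $(\tau+1)/2\ge1+\gamma$. The first inequality and $(1-b)^\gamma\le1-\gamma b$ give (3). The second gives (4). ∎

Take $R=e$ and $c=(5n^2)^{d/2}\|g\|_2$ for $g\neq0$. Then $1-b\le(5n^2)^{-d}$, and (4) gives $a=1$. This yields the Nikolskii inequality

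$$\|g\|_\infty\le e\,5^{d/2}n^d\|g\|_2. \tag{5}$$

## 3 Bayesian predictions with an untempered adaptive rule

### 3.1 The iteration

A *schedule* is a sequence of integers $1\le n_1\le n_2\le\cdots$ that tends to infinity. Every polynomial surrogate $u_i$ defines a probability density $\rho_i\propto G(u_i)\,q$, called the proposal. The initial polynomial $u_0$ is arbitrary, and a constant $u_0$ corresponds to starting from the prior. Iteration $i\ge1$ has two steps.

1. Choose any rule $\mathcal A_i$ of degree $2n_i+1$ for $\rho_{i-1}$, and evaluate $u$ at its nodes.
2. Let $u_i$ be the minimizer of $\mathcal A_i|u-p|^2$ over $p\in\mathbb P_{n_i}^s$.

The prediction is $\mathcal A_if$. The rule may depend on all earlier evaluations and may be nested, as in [1, 3]. Every proposal is strictly positive on $\Omega$.

Step 2 is hyperinterpolation [14], and its standard estimate is as follows. Let $p_i\in\mathbb P_{n_i}^s$ be a best uniform approximation of $u$, and put

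$$\eta_i=E_{n_i}(u),\qquad g_i=u_i-p_i.$$

The polynomial $g_i$ is the orthogonal projection of $u-p_i$ in the discrete inner product. Hence

$$\int|g_i|^2\rho_{i-1}=\mathcal A_i|g_i|^2\le\eta_i^2. \tag{6}$$

If a fixed fraction of the prior were mixed into each proposal, (6) would give global convergence at once. Without it, the weight in (6) has no lower bound that is uniform in $i$.

### 3.2 The convergence criterion

**Theorem 2.** *Let $L$ be a rate and $u\in\mathcal U_L$. The following holds for every schedule, every $u_0$ and every choice of rules.*

*(a) There is a set $S\subset\Omega$ of positive measure such that $\rho_i\to\rho_S:=\rho\mathbf 1_S/\int_S\rho$ in $L^1$. Moreover, $\mathcal A_if\to\int f\rho_S$ for every continuous $f$.*

*(b) If (1) holds, then $\rho_S=\rho$.*

*(c) If (1) holds and $\alpha(L)>d$, then $\rho_i/\rho\to1$ uniformly. Let $\Lambda$ be a Lipschitz constant of $\log G$ on a neighborhood of $u(\Omega)$. For all sufficiently large $i$ and all continuous $f$,*

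$$\Big|\mathcal A_if-\int f\rho\Big|\le2E_{2n_i+1}(f)+5\Lambda\|f\|_\infty E_{n_{i-1}}(u). \tag{7}$$

The first term of (7) is the bound for a rule constructed from the exact posterior. The second involves the approximation error of the model, not that of the likelihood. The constants contain neither the evidence nor the dimension, although the index from which (7) holds may depend on both.

**Theorem 3.** *Let $L$ be a rate, and let the schedule satisfy $n_{i+1}\le(n_i+1)^B$ for some $B\ge1$ and all $i$. Suppose that the series in (1) converges. Let $\Omega=[0,1]$, $G(y)=e^{-|y|^2/2}$ and $\epsilon>0$. Then there are a smooth positive prior, a model $u\in\mathcal U_L$ with two outputs, and an interval $J$ such that, for every choice of rules, the iteration started from the prior satisfies*

$$\int_J\rho_i\to1,\qquad\text{whereas}\qquad\int_J\rho<\epsilon.$$

The example carries over to $[0,1]^d$ if the model and the prior depend on $x_1$ only and product rules are used. The univariate residual is then orthogonal to all of $\mathbb P_{n_i}$, so the univariate and multivariate fits coincide. Hence, for these schedules and in every dimension, **the iteration finds the posterior for all problems with $u\in\mathcal U_L$ and all choices of rules if and only if (1) holds.**

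By Theorem 2(a), the difference between consecutive predictions tends to zero even when the limit is wrong. This common error indicator therefore does not reveal the failure.

### 3.3 Linear and exponential growth

The following table lists when (1) holds, for $\kappa>0$.

| $L(n)$ | $n_i\asymp i^\kappa$ | $n_i\asymp2^{\kappa i}$ |
|---|---|---|
| $r\log(n+1)$, $r>1$ | iff $\kappa\le1/2$ | never |
| $n^\sigma$, $0<\sigma<1$ | iff $2\kappa(1-\sigma)\le1$ | never |
| $n/\log^\sigma(n+2)$, $0<\sigma\le1$ | always | iff $\sigma\le1/2$ |
| $cn$ | always | always |

In [1], the number of exactly integrated basis polynomials grows like $i$ or like $2^i$. These choices correspond to the two columns with $\kappa=1/d$. For $d\ge2$, linear growth succeeds for every rate. For $d=1$ it can fail with $L(n)=n^{1/3}$, and exponential growth can fail with this rate in every dimension. Models on $[0,1]$ with this rate are infinitely differentiable. For analytic models, (1) holds for every schedule.

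## 4 Error analysis

Throughout this section, $\delta_i=(L(n_i)/n_i)^2$. The proof of Theorem 2 tracks the set on which the surrogate is accurate.

### 4.1 Retention and growth of the accurate region

Fix $\theta>0$ so small that $\theta L(1)\le1$ and $(1-\theta)\alpha(L)>1$. For part (c), require also that $(1-\theta)\alpha(L)>d$. Define

$$S_i=\{x\in\Omega:|g_i|<1\},\qquad S_i'=\{x\in\Omega:|g_i|<e^{-\theta L(n_i)}\}\subset S_i,$$

and put $a_i=\lambda(S_i)$, $b_i=\lambda(S_i')$ and $\gamma_i=\theta^2\delta_i/4\le1$. By (6) and Chebyshev's inequality,

$$\varepsilon_i:=\int_{\Omega\setminus S_i'}\rho_{i-1}\le\eta_i^2e^{2\theta L(n_i)}=O(n_i^{-2})=o(\gamma_i). \tag{8}$$

The last step uses $L(n_i)\to\infty$.

The first claim is that the new surrogate is accurate nearly everywhere that the old one was bounded. Precisely, for each $R\ge1$ there is a constant $C_R$ such that, for all large $i$,

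$$b_i>0,\qquad\lambda\big(\{|g_{i-1}|<R\}\setminus S_i'\big)\le C_R\,\varepsilon_ib_i. \tag{9}$$

To prove this, let $W=G(u_{i-1})q$, $Z=\int W$ and $M=\sup G\cdot\sup q$. If $\varepsilon_i\le1/2$, then

$$0<Z\le2\int_{S_i'}W\le2Mb_i.$$

On $\{|g_{i-1}|<R\}$ we have $|u_{i-1}|\le R+2\|u\|_\infty$. So $W\ge m_R>0$ there, with $m_R$ independent of $i$. The measure in (9) is thus at most $\varepsilon_iZ/m_R\le2M\varepsilon_ib_i/m_R$, which proves the claim.

The factor $b_i$ in (9) is important. It makes the loss relative, so the estimate remains useful however small the accurate region has become during the early iterations.

Combining (9) for $R=1$ with (3) gives, for all large $i$,

$$a_{i-1}\le(1+C_1\varepsilon_i)\,b_i,\qquad a_i\ge b_i+\gamma_ib_i(1-b_i). \tag{10}$$

### 4.2 The limit of the proposals

Suppose first that (1) holds, and fix $\xi\in(0,1)$. By (8), $C_1\varepsilon_i\le\xi\gamma_i/3$ for large $i$. If $b_i\ge1-\xi$, then $a_i\ge1-\xi$. Otherwise (10) gives

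$$a_i\ge\frac{1+\xi\gamma_i}{1+\xi\gamma_i/3}\,a_{i-1}\ge\Big(1+\frac{\xi\gamma_i}2\Big)a_{i-1}.$$

Thus $a_i\ge\min\{1-\xi,(1+\xi\gamma_i/2)a_{i-1}\}$ for all large $i$. The $a_i$ are eventually positive and $\sum\gamma_i=\infty$, so eventually $a_i\ge1-\xi$. Hence $a_i\to1$. In this case put $S=\Omega$.

Suppose next that the series converges. Then $\sum\varepsilon_i<\infty$ by (8), and $\sum\lambda(S_{i-1}\setminus S_i)<\infty$ by (9). By the Borel–Cantelli lemma, almost every point leaves the sets $S_i$ only finitely often. Therefore $\mathbf 1_{S_i}$ converges almost everywhere to the indicator of a set $S$. Since $a_i\ge a_{i-1}/(1+C_1\varepsilon_i)$ for large $i$, this set has positive measure.

In both cases $\lambda(S_i\triangle S)\to0$. Two further applications of (9) identify the limit of the surrogates.

- Since $\lambda(S_{i-1}\setminus S_i')\to0$, also $\lambda(S\setminus S_i')\to0$. So $u_i\to u$ in measure on $S$.
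- For each $R$ we have $\lambda(\{|g_i|<R\}\setminus S_{i+1})\to0$. So $|u_i|\to\infty$ in measure on $\Omega\setminus S$.

The function $G$ is bounded, continuous and vanishes at infinity. It follows that $G(u_i)q\to G(u)q\mathbf 1_S$ in $L^1$, and normalization gives $\rho_i\to\rho_S$. Convergence of the predictions follows from (2) and the Weierstrass theorem. This proves parts (a) and (b).

### 4.3 The rate of convergence

Assume (1) and $\alpha(L)>d$. By the choice of $\theta$, (8) improves to $\varepsilon_i=O(n_i^{-2d})$, so $\varepsilon_i^{1/d}=o(\gamma_i)$. From $1-b_i\le1-a_{i-1}+C_1\varepsilon_i$ we obtain

$$\psi(b_i)\ge\psi(a_{i-1})-(C_1\varepsilon_i)^{1/d}.$$

As $a_i\to1$, eventually $\psi(b_i)\ge1/2$. For large $i$, inequality (4) then yields

$$\psi(a_i)\ge\min\{1,\ \psi(a_{i-1})+\gamma_i/4\}.$$

By (1), $a_i=1$ after finitely many iterations.

From then on $|g_i|\le1$ on $\Omega$, so the proposals are uniformly bounded below. Now (6) and (5) give $\|u_i-u\|_\infty=O(n_i^d\eta_i)\to0$. Hence $\rho_i/\rho\to1$ uniformly. Applying (6) again shows that

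$$\Big(\int|u_i-u|^2\rho\Big)^{1/2}\le(2+o(1))\,\eta_i. \tag{11}$$

Consequently,

$$\|\rho_i-\rho\|_1\le2\int\Big|\frac{G(u_i)}{G(u)}-1\Big|\rho\le(4+o(1))\Lambda\eta_i.$$

Together with (2), this proves (7) and completes the proof of Theorem 2. ∎

### 4.4 Rules constructed from samples

The implicit quadrature rule [3] used in [1] matches sample moments instead of exact moments. A number of samples that is polynomial in $n_i$ and $\log i$ is enough, and drawing them requires no model evaluations.

**Proposition 4.** *Suppose that each $\mathcal A_i$ is instead a rule of degree $2n_i+1$ for the empirical measure of $K_i\ge n_i^4(\dim\mathbb P_{2n_i}+\log i)$ fresh independent samples from $\rho_{i-1}$. Then parts (a) and (b) of Theorem 2 hold almost surely.*

*Proof.* The samples are almost surely unisolvent for $\mathbb P_{n_i}$, so the fit is well defined. The sets $\{p\ge0\}$ with $p\in\mathbb P_{2n_i}$ form a class of VC dimension at most $\dim\mathbb P_{2n_i}$. For a class of VC dimension $V$ and $K$ samples, the empirical and true probabilities differ uniformly by at most $C\sqrt{(V+\log(1/\xi))/K}$ with probability at least $1-\xi$, where $C$ is an absolute constant [16].

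Apply this conditionally on the past, with $\xi=i^{-2}$. By the Borel–Cantelli lemma, the uniform deviation is almost surely $O(n_i^{-2})$. Inequality (6) holds for the empirical measure, and $\Omega\setminus S_i'$ belongs to the class. Hence $\varepsilon_i=O(n_i^{-2})$, and Sections 4.1 and 4.2 give the convergence of the proposals.

For a fixed polynomial $p$, integration over its level sets gives $\mathcal A_ip-\int p\rho_{i-1}\to0$. Positivity of the weights extends this to continuous functions. ∎

### 4.5 The number of model evaluations

Let $N_i$ be the total number of model evaluations up to iteration $i$. With exponential growth and Tchakaloff rules, $N_i=O(n_i^d)$. For analytic $u$ and $f$, the error in (7) is then $O(\exp(-cN_i^{1/d}))$.

Less regular models need slower schedules. If they are sufficiently smooth, the extra iterations do not change the order of the cost.

**Proposition 5.** *Suppose that $u\in\mathcal U_L$ with $\alpha(L)>3d$, that (1) holds, and that $n_{i+1}=O(n_i)$. Then the rules can be chosen nested, using only the current proposal and the earlier nodes, such that $N_i=O(n_i^d)$.*

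*Proof.* If the existing nodes carry a rule of the required degree, use it. Otherwise, let $\varphi=(\varphi_1,\dots,\varphi_D)$ be a $\lambda$-orthonormal basis of the mean-zero polynomials in $\mathbb P_{4n_i+1}$. Put $\mu=\int\varphi\rho_{i-1}$, and let $R>0$ be the radius of the largest ball about $\mu$ in the convex hull of $\varphi(\Omega)$.

By [17], a polytope in $\mathbb R^D$ that contains the unit ball has at most $2D$ vertices whose convex hull contains the concentric ball of radius $1/(5D^2)$. Apply this to a polytope with vertices in $\varphi(\Omega)$ that contains the ball of radius $R/2$ about $\mu$. This gives at most $2D$ nodes, which are added. They carry a rule for every density whose moment vector is within $R/(10D^2)$ of $\mu$.

For large $i$, the proposals are uniformly bounded below by Theorem 2(c). For a unit vector $\xi$, the polynomial $p=\xi\cdot(\varphi-\mu)$ satisfies $\int p\rho_{i-1}=0$ and $\|p\|_2\ge1$. By (5),

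$$\max p\ge\tfrac12\int|p|\rho_{i-1}\ge c\,\frac{\|p\|_2^2}{\|p\|_\infty}\ge c'n_i^{-d}.$$

So $R/(10D^2)\ge c''n_i^{-3d}$. For all $j\ge i$, Bessel's inequality and (11) give

$$\Big|\int\varphi\rho_{j-1}-\mu\Big|\le\|\rho_{j-1}-\rho_{i-1}\|_2=O(\eta_{i-1})=o(n_i^{-3d}).$$

Hence, for large $i$, no further nodes are added until the degree exceeds $2n_i$. Summing a geometric series completes the proof. ∎

For $d\ge2$, linear growth, and $u,f\in C^r$ with $r>3d$, the prediction error is therefore $O(N_i^{-r/d})$.

## 5 A model that traps the iteration

This section proves Theorem 3. Here $\Omega=[0,1]$ and $\|p\|_W^2=\int p^2W$ for a weight $W$. The elementary bounds

$$T_n(1+z)\ge\tfrac12e^{n\sqrt z}\quad(0\le z\le1),\qquad T_n(1+2z)\le e^{2n\sqrt z}\quad(z\ge0) \tag{12}$$

are used repeatedly.

### 5.1 The residual of the fit

The difficulty is that one model must work for all choices of rules, and that the rules depend on the model. This is handled with functions of the form

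$$v(x)=\sum_m c_m\frac{t_m}{x+t_m},\qquad c_m>0,\quad0<t_m\le1,\quad\sum_mc_m<\infty, \tag{13}$$

whose terms contribute to the residual without cancellation.

**Lemma 6.** *Let $W$ be a positive continuous weight and $\mathcal A$ a rule of degree $2n+1$ for $W$. Let $\hat v\in\mathbb P_n$ minimize $\mathcal A(v-\hat v)^2$, with $v$ as in (13). Then there is $\omega(x)=\prod_{j=0}^n(x-y_j)$, with $0<y_0<\dots<y_n\le1$, such that*

$$|v(x)-\hat v(x)|=\sum_m\frac{c_mt_m}{x+t_m}\Big|\frac{\omega(x)}{\omega(-t_m)}\Big|\quad(0\le x\le1), \tag{14}$$

$$y_n\le\max_{0\ne p\in\mathbb P_n}\frac{\int xp^2W}{\|p\|_W^2}. \tag{15}$$

*Moreover, for $y_n<x\le1$, $0<t\le1$ and $0\ne\varphi\in\mathbb P_{n-1}$,*

$$\Big|\frac{\omega(x)}{\omega(-t)}\Big|\ge\frac{x-y_n}2\cdot\frac{x|\varphi(x)|}{\|\varphi\|_W}\cdot\Big(\max_{0\ne p\in\mathbb P_n}\frac{|p(-t)|}{\|p\|_W}\Big)^{-1}. \tag{16}$$

*Proof.* Suppose that $r=v-\hat v$ has at most $n$ zeros in $(0,1]$. Then there is $p\in\mathbb P_n$ that vanishes only at zeros of $r$ and satisfies $pr\ge0$ on $[0,1]$. Since $\mathcal A(pr)=0$, the residual vanishes at every node of positive weight. So at most $n$ such nodes $x_k$ lie in $(0,1]$. The rule then annihilates $x\prod_k(x-x_k)^2$, which contradicts its exactness.

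Thus $\hat v$ interpolates $v$ at $n+1$ points $y_j\in(0,1]$. The interpolation error of $t/(x+t)$ at these points is

$$\frac t{x+t}\,\frac{\omega(x)}{\omega(-t)}.$$

All values $\omega(-t_m)$ have the same sign, which proves (14). We may therefore write $r=\pm\omega h$, where $h$ is positive, continuous and decreasing on $[0,1]$, and $xh(x)\le h(1)$.

Define $\nu(f)=\mathcal A(hf)/h(1)$. The normal equations state that $\nu(\omega p)=0$ for all $p\in\mathbb P_n$. Take $p=\omega/(x-y_n)$. Since $(x-y_n)h(x)\le(x-y_n)h(y_n)$ on $[0,1]$,

$$0\le\mathcal A\big((x-y_n)p^2\big)=\int(x-y_n)p^2W.$$

This proves (15).

For $p\in\mathbb P_n$ and $\varphi\in\mathbb P_{n-1}$, the properties of $h$ give

$$\nu(p^2)\ge\|p\|_W^2,\qquad\nu(x^2\varphi^2)\le\|\varphi\|_W^2. \tag{17}$$

Division by $\omega$ shows that $\nu(f)=\sum_j\nu_jf(y_j)$ for $f\in\mathbb P_{2n+1}$. The $\nu_j$ are positive, by (17) applied to the Lagrange polynomials. Consequently,

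$$k(z):=\max_{0\ne p\in\mathbb P_n}\frac{p(z)^2}{\nu(p^2)}=\omega(z)^2\sum_{j=0}^n\frac1{\nu_j\,\omega'(y_j)^2(z-y_j)^2}.$$

Because $x-y_j\ge x-y_n$ and $t+y_j\le2$, it follows that

$$\frac{\omega(x)^2}{\omega(-t)^2}\ge\frac{(x-y_n)^2}4\,\frac{k(x)}{k(-t)}.$$

The second inequality of (17) bounds $k(x)$ from below, and the first bounds $k(-t)$ from above. This gives (16). ∎

### 5.2 The model and the prior

Three parameters are chosen, in the order $\beta$, $c_*$, $i_0$. Put

$$M_i=1+\sqrt{20\,n_{i+1}\log(1/\beta)}.$$

Choose $0<\beta\le1/22$ so small that $14\beta<\epsilon$ and

$$e^{-1/(2\beta)}\le\beta^{10n_1},\qquad\tfrac1{96}(12\beta)^{-n_i}\ge M_i\quad\text{for all }i. \tag{18}$$

The last condition can be met because $n_{i+1}\le2^{Bn_i}$.

Since the series converges and $L(m)/m$ is nonincreasing, $L(m)/m\to0$. Define

$$v(x)=\frac14\frac\beta{x+\beta}+v^*(x),\qquad v^*(x)=c_*\sum_{m:\,L(m)\le m}e^{-2L(m)}\frac{t_m}{x+t_m},\qquad t_m=\Big(\frac{L(m)}m\Big)^2.$$

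Here $\sum_me^{-L(m)}<\infty$, because $\alpha(L)>1$. For $0<t\le1$, the polynomial

$$\frac t{x+t}\Big(1-\frac{T_{n+1}(1-2x)}{T_{n+1}(1+2t)}\Big)\in\mathbb P_n$$

approximates $t/(x+t)$ within $2e^{-n\sqrt t}$, by (12). For $m\le n$ we have $n\sqrt{t_m}\ge L(n)$. For $m>n$ we have $e^{-2L(m)}\le e^{-L(n)}e^{-L(m)}$. Hence

$$E_n(v^*)\le Cc_*e^{-L(n)},$$

with $C$ depending only on $L$. The first term of $v$ is approximated geometrically and $L(n)=o(n)$, so $v\in\mathcal U_L$. Choose $c_*>0$ so small that

$$v^*\le\tfrac12,\qquad\Big(1+\frac{e(n+1)}\beta\Big)E_n(v^*)\le\tfrac12\quad\text{for all }n\ge1. \tag{19}$$

In particular $0<v\le1$.

The index $i_0$ is fixed in Section 5.3. Let $\chi:[0,1]\to(0,1]$ be smooth, equal to $1$ on $[0,\beta^2]\cup[3/4,1]$, and equal to $\beta^{10n_{i_0}}$ on $[\beta,1/2]$. The model and the prior are

$$u(x)=\Big(v(x),\frac{1-x}\beta\Big),\qquad q\propto W_0:=\chi\exp\Big(\frac{x^2-2x}{2\beta^2}\Big).$$

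Every fit reproduces the second output, whose likelihood cancels the exponential factor in the prior. If $v_i$ denotes the fit of the first output, then

$$\rho\propto\chi e^{-v^2/2},\qquad\rho_i\propto W_i:=\chi e^{-v_i^2/2}\quad(i\ge1).$$

All $W_i$ are at most $1$. For $J=[0,2\beta]$,

$$\int_J\rho\le\frac{2\beta}{e^{-1/2}/4}<14\beta<\epsilon. \tag{20}$$

### 5.3 Confinement of the proposals

In each of the following steps, $n=n_i$ and $W=W_{i-1}$. The rule $\mathcal A_i$ is rescaled to a rule for $W$, which does not change the fit.

**Step 1: the interval $[0,\beta^2]$ keeps its weight.** We show by induction that $W_i\ge e^{-2}$ on $[0,\beta^2]$. This holds for $i=0$. If it holds for $W_{i-1}$, expansion in Legendre polynomials gives

$$\max_{[0,\beta^2]}|p|\le\frac{e(n+1)}\beta\|p\|_W\qquad(p\in\mathbb P_n). \tag{21}$$

For a given rule the fit is linear, so the two parts of $v$ can be treated separately. By the projection estimate (6), together with (21) and (19), the fit of $v^*$ differs from $v^*$ by at most $1/2$ on $[0,\beta^2]$. For the first term of $v$, apply (14) to that term alone. Since $|x-y_j|\le\beta+y_j$ for $0\le x\le\beta$, its residual is at most $1/4$ there. Thus $|v_i|\le2$ on $[0,\beta^2]$, which completes the induction.

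The extremal growth property of Chebyshev polynomials extends (21) to

$$\max_{[0,1]}|p|\le\beta^{-4n}\|p\|_W,\qquad|p(-t)|\le\frac{e(n+1)}\beta e^{2n\sqrt t/\beta}\|p\|_W. \tag{22}$$

The first bound uses $T_n(2\beta^{-2}-1)\le(4\beta^{-2})^n$ and $e(n+1)4^n\le22^n\le\beta^{-n}$. The second uses (12).

**Step 2: a small tail confines the zeros.** Say that iteration $i$ is *confined to* $b$ if $W_{i-1}\le\beta^{10n_i}$ on $[b,1]$. In that case (22) gives $\int_b^1p^2W\le\beta^{2n}\|p\|_W^2$ for $p\in\mathbb P_n$. With (15), this implies

$$y_n\le b+\beta^{2n},\qquad\|p\|_W^2\le2\int_0^bp^2. \tag{23}$$

To pass confinement on to the next iteration, note that $|v|\le1$ and the definition of $M_i$ give

$$|v(x)-v_i(x)|\ge M_i\quad\Longrightarrow\quad W_i(x)\le\beta^{10n_{i+1}}. \tag{24}$$

**Step 3: in late iterations the boundary moves by $O(\delta_i)$.** Let $\Gamma=2B+14+4/\beta$ and, as before, $\delta_i=(L(n_i)/n_i)^2$. We claim that there is an index $i_1$, independent of $i_0$ and of the rules, with the following property. If $i\ge i_1$ and iteration $i$ is confined to $b\in[\beta,2\beta]$, then iteration $i+1$ is confined to $b+\Gamma^2\delta_i$.

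Take $i$ so large that $\Gamma^2\delta_i\le1$ and $L(n)\ge\log n\ge1$. Let $b+\Gamma^2\delta_i\le x\le1$. By (23), $x-y_n\ge n^{-2}$. For $\varphi(z)=T_{n-1}(z/b)$, the bounds (23) and (12) give

$$\|\varphi\|_W\le1,\qquad\varphi(x)\ge T_{n-1}(1+\Gamma^2\delta_i)\ge\tfrac12e^{\Gamma L(n)/2}.$$

In (14), keep only the term of $v^*$ with $m=n$, for which $n^{-2}\le t_n\le1$ and $n\sqrt{t_n}=L(n)$. Applying (16) and (22) yields

$$|v(x)-v_i(x)|\ge c\,n^{-5}\exp\Big[\Big(\frac\Gamma2-2-\frac2\beta\Big)L(n)\Big]\ge c\,n^B,$$

where $c>0$ depends only on $\beta$ and $c_*$. Since $M_i=O(n^{B/2})$, the claim follows from (24).

As $\sum\delta_i<\infty$, we can now fix $i_0\ge i_1$ such that

$$\Gamma^2\sum_{i\ge i_0}\delta_i\le\beta. \tag{25}$$

**Step 4: the early iterations are confined to $\beta$.** The first iteration is confined to $\beta$, because $W_0\le e^{-1/(2\beta)}$ on $[\beta,1]$ and (18) holds. Suppose that iteration $i<i_0$ is confined to $\beta$. Then $y_n\le2\beta$ by (23). For $x\ge1/2$, keeping only the pole at $-\beta$ in (14) gives

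$$|v(x)-v_i(x)|\ge\frac\beta8\Big(\frac{1/4}{3\beta}\Big)^{n+1}=\frac{(12\beta)^{-n}}{96}\ge M_i.$$

On $[\beta,1/2]$ we have $W_i\le\chi\le\beta^{10n_{i+1}}$. So iteration $i+1$ is also confined to $\beta$.

By Steps 3 and 4 and by (25), every iteration is confined to $2\beta$. Step 1 then shows that

$$\int_{2\beta}^1\rho_{i-1}\le e^2\beta^{10n_i-2}\to0.$$

Together with (20), this proves Theorem 3. ∎

### 5.4 A nearly uniform posterior

The special prior and the second output serve only to carry the iteration from the prior to the index $i_0$. To see this, take the uniform prior and the scalar model $v$. Use the degrees $n_{i_0},n_{i_0+1},\dots$ and the initial surrogate $(x/\beta^2)^{n_{i_0}}$.

The initial weight is at least $e^{-1/2}$ on $[0,\beta^2]$. On $[\beta,1]$ it is at most $\exp(-\beta^{-2n_{i_0}}/2)\le\beta^{10n_{i_0}}$. Steps 1–3 apply with $\chi=1$, so the proposals concentrate on $[0,2\beta]$ for every choice of rules. Yet the posterior is monotone and within a factor $\sqrt e$ of the uniform density. The trap therefore requires neither several modes nor a small evidence.

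## 6 Conclusions

Polynomial proposals give a high-order version of the adaptive quadrature method of [1], with positive weights and without a tempering parameter. In the setting of Section 2, the iteration always converges to a conditioned posterior. Divergence of $\sum_i(L(n_i)/n_i)^2$ guarantees that the limit is the true posterior. For schedules without superpolynomial jumps, no weaker condition gives this guarantee on the class $\mathcal U_L$. The growth of the exactness thus determines whether the method is consistent.

The results are asymptotic, and the number of iterations before the whole domain is reached may be large for an informative likelihood. They do not concern the nearest neighbor method of [1] or the Leja method of [2]. For $d\ge2$, failure has been established only for product rules, so specially designed multivariate rules might do better. Unbounded domains and models whose approximation order is at most one are not covered.
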